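# The Exact Minimax Regret of Bandit Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit phase retrieval, in which a learner plays points $a$ of the unit ball in $\mathbb R^d$ and receives the reward $\langle a,\theta\rangle^2$ plus Gaussian noise, for an unknown $\theta$. The minimax regret over $T$ rounds was known to lie between orders $d\sqrt T$ and $d\sqrt{T\log T\log d}$. We show that neither bound is tight. For all $d\ge2$ and $T\ge d^2\log d$, the minimax regret is $d\sqrt{T(\log d+O(1))}$, and the minimax simple regret is $d\sqrt{(\log d-\log\log d+O(1))/T}$. We also determine the regret up to a constant factor for every horizon and every value of $\|\theta\|\le1$. The main step is to prove that the best expected squared correlation with $\theta$ that an adaptive policy can reach in $t$ rounds is of order $\min\{1,d^{-1}\exp(\|\theta\|^4t/d^2)\}$.

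## I. INTRODUCTION

### A. Motivation

Suppose that we must point a sensor toward a source whose direction is unknown. In each round we choose a direction and collect a noisy reading of the received power. Our goal is to collect as much power as possible. In high dimension, a direction chosen blindly is almost orthogonal to the source, where the power and its gradient are both close to zero. Early readings therefore carry very little information. As our aim improves, the readings become more informative, and this in turn improves our aim.

Bandit phase retrieval is the simplest model with this feedback. It is the rank-one case of stochastic bandit principal component analysis (PCA), and a basic example for low-rank and non-linear bandits. It also describes the search for a direction of curvature from noisy function values.

Known algorithms start at squared correlation $1/d$ and amplify it geometrically, which costs a factor $\log d$. A fully adaptive learner could conceivably do better, for example by tracking many candidate directions and concentrating on the lucky ones. We prove that no such strategy gains more than a constant factor in expected squared correlation, at any time, over a suitably tuned power method. This determines the minimax regret, including its leading constant.

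### B. Model

Let $d\ge2$ and $L=\log d$, where logarithms are natural. The unknown vector $\theta\in\mathbb R^d$ has $\mu=\|\theta\|^2\in(0,1]$. In round $t$, a possibly randomized policy $\pi$ uses its past observations to choose $a_t$ with $\|a_t\|\le1$. It then observes
$$Y_t=\langle a_t,\theta\rangle^2+Z_t,$$
where the $Z_t$ are independent $N(0,1)$ variables. Its regret is
$$R_T(\pi,\theta)=E\sum_{t=1}^T\left(\mu-\langle a_t,\theta\rangle^2\right).$$
Each summand lies in $[0,\mu]$. Define the minimax regret and minimax simple regret at signal strength $\mu$ by
$$R(d,T,\mu)=\inf_\pi\sup_{\|\theta\|^2=\mu}R_T(\pi,\theta),\qquad r(d,T,\mu)=\inf_\pi\sup_{\|\theta\|^2=\mu}E\left[\mu-\langle a_{T+1},\theta\rangle^2\right].$$
Following [1], let $R^*(d,T)$ and $r^*(d,T)$ be their suprema over $\mu\in(0,1]$. In these definitions the policy knows $\mu$. Section III.B treats unknown $\mu$.

The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute.

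### C. Prior Work

Lattimore and Hao [1] introduced this model. They proved $R^*\le Cd\sqrt{T\log T\log d}$ and $r^*\le Cd\sqrt{\log T\log d/T}$, as well as $R^*\ge cd\sqrt T$ for large $d$ and $T$. Huang *et al.* [2] obtained the same rate, up to logarithmic factors, with a noisy power method.

Rajaraman *et al.* [3] studied general link functions and the time needed to reach constant correlation. For the quadratic link with $\mu=1$, their bounds give $d^2$ up to logarithmic factors. Rajaraman and Han [4] matched the upper bound with stochastic gradient descent. These results do not decide whether any logarithm is necessary.

Kotłowski and Neu [5] and Blanchard *et al.* [6] studied adversarial bandit PCA, and [6] determined its regret up to logarithms. That model has no additive observation noise, and its rates are different.

A factor $\log d$ is known to arise in two related settings. Simchowitz *et al.* [7] proved that it is necessary for PCA with matrix-vector queries, by bounding the growth of correlation in each query. Ben Arous *et al.* [8] found it for online gradient descent on independent samples. Our lower bound must cover every algorithm making about $d^2\log d$ adaptive scalar queries, and must lose only a constant factor over all of them.

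Our algorithm combines known ingredients. Its first phase is a noisy power method with a small step size [9], [10], [2]. Its second phase probes around a warm start, as in [1]. It alternates fixed probes with greedy runs of linearly growing length, as Rusmevichientong and Tsitsiklis [11] and Jiang and Srikant [12] did for linear and logistic rewards on the sphere. What is new in the upper bound is the sharp analysis of the first phase.

Our lower bound uses integration by parts, as in the van Trees inequality [13]. It also reveals side information to control posterior correlations, an idea familiar from pinning and localization arguments [14], [15]. The new step is to charge each revealed coordinate to a decrease in the Fisher information of the posterior.

## II. ANCHOR ALGORITHM

The algorithm takes as input a guess $b>0$ for $\mu$, and does not need the horizon. Theorem 3.4 bounds its regret, and Corollary 4.6 shows that this bound is sharp.

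Its basic operation is a *sweep* around a unit vector $v$. Extend $v$ to an orthonormal basis $v,u_2,\dots,u_d$. Play $v$ twice, obtaining $Y',Y''$, and play each of $(v\pm u_i)/\sqrt2$ once, obtaining $Y_i^\pm$. This takes $2d$ rounds, and the output is
$$X=\frac{Y'+Y''}{2}\,v+\sum_{i=2}^d\frac{Y_i^+-Y_i^-}{2}\,u_i\ \sim\ N\left(\langle v,\theta\rangle\theta,\ \tfrac12I\right).\tag{1}$$

Set
$$\eta=\frac1L,\qquad K=\lceil3L^2\rceil,\qquad n_1=\left\lceil\frac{\eta d}{2b^2}\right\rceil,\qquad n_2=\left\lceil\frac d{b^2}\right\rceil.$$

**Algorithm 1 (Anchor Algorithm).** Repeat the following *attempt*, with fresh data each time.

*Phase 1.*

1. Draw $w_0\sim N(0,I/d)$ and set $k=0$.
2. If $\|w_k\|^2\ge2$ or $k=K$, go to Phase 2 with the *anchor* $v=w_k/\|w_k\|$.
3. Average $n_1$ sweeps around $w_k/\|w_k\|$. Add independent centered Gaussian noise so that the result $X_k$ has covariance exactly $b^2I/(\eta d)$.
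4. Set $w_{k+1}=(w_k+\eta X_k/b)/\sqrt{1+\eta}$, increase $k$ by one, and return to step 2.

*Phase 2.* For epochs $l=1,2,\dots$:

5. Make $n_2$ sweeps around $v$. Let $\bar X_l$ be the average of all $ln_2$ sweeps made in this phase.
6. If $\langle\bar X_l,v\rangle<b/5$, abandon the attempt. Otherwise play $\bar X_l/\|\bar X_l\|$ for $l\,d\,n_2$ rounds.

The tuning of Phase 1 can be understood as follows. The part of $w_k$ orthogonal to $\theta$ is stationary, with norm close to one. While the part along $\theta$ is small, its square grows by a factor of about $1+\eta(2\mu/b-1)$ per step. A step takes about $\eta d^2/b^2$ rounds, so the growth rate per round is $(2\mu b-b^2)/d^2$. This is largest at $b=\mu$, where it equals $\mu^2/d^2$.

**Remark 2.1.** The basis of a sweep can be generated by one Householder reflection. The algorithm then stores $O(d)$ numbers and uses $O(d)$ arithmetic operations per round.

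## III. ANALYSIS, UPPER BOUNDS

In this section we assume that $d\ge d_0$, for a sufficiently large absolute constant $d_0$. The three theorems below extend to $2\le d<d_0$ after changing their constants. To see this, pad $\theta$ with zeros, run the policy in dimension $d_0$, and project its actions onto $\mathbb R^d$.

### A. Upper-bound Results

Write $e=\theta/\|\theta\|$, $\gamma=\mu/b$ and $\lambda=2\gamma-1$. Throughout this subsection, assume $\gamma\in[0.9,1.1]$.

By (1), Phase 1 follows the recursion
$$w_{k+1}=\frac1{\sqrt{1+\eta}}\left(w_k+\eta\gamma\frac{\langle w_k,e\rangle}{\|w_k\|}e+\sqrt{\frac\eta d}\,\xi_k\right),$$
where the $\xi_k$ are independent $N(0,I)$ vectors. For the analysis, continue this recursion up to $k=K$ even if the phase stops earlier. Define
$$x_k=\langle w_k,e\rangle,\qquad y_k=\|w_k-x_ke\|,\qquad\zeta_k=\sqrt{\eta/d}\,\langle\xi_k,e\rangle.$$
Then $dy_k^2\sim\chi^2_{d-1}$ for each $k$, and $x_0\sim N(0,1/d)$ is independent of the collection of all $y_k$ and $\zeta_k$. Moreover, $x_{k+1}=\Psi_k(x_k)$, where
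$$\Psi_k(x)=\frac1{\sqrt{1+\eta}}\left(x+\frac{\eta\gamma x}{\sqrt{x^2+y_k^2}}+\zeta_k\right).$$

Let $G$ be the event that $|y_k^2-1|\le\eta$ for all $k\le K$ and $\sum_{k<K}|\zeta_k|\le1$. Since $E(y_k^2-1)^2\le2/d$, Markov's inequality gives
$$P(G^c)\le\frac{2(K+1)}{d\eta^2}+K\sqrt{\frac\eta d}\le\eta.\tag{2}$$

**Lemma 3.1.** For every $k\le K$ and $z>0$,
$$P\left(G,\ \max_{j\le k}\|w_j\|^2<2,\ |x_k|\le z\right)\le Cz\sqrt d\,\exp(-\lambda k\eta/2).$$

*Proof:* Condition on values of $(y_j)$ and $(\zeta_j)$ for which $G$ holds. Each $\Psi_j$ is increasing, and each remaining condition restricts some $x_j$ to an interval. Hence the values of $x_0$ for which the event occurs form an interval $\mathcal I$.

Take $x_0\in\mathcal I$. For $j<k$ we have $\gamma/\|w_j\|\ge0.63$, so
$$|x_{j+1}|\ge\frac{1+0.63\eta}{\sqrt{1+\eta}}|x_j|-|\zeta_j|\ge\left(1+\frac\eta{10}\right)|x_j|-|\zeta_j|.$$
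Summing over $j$ gives $\eta\sum_{j<k}|x_j|\le10(|x_k|+1)\le30$. Next, since $|y_j^2-1|\le\eta$ and $|x_j|\le\sqrt2$,
$$\log\Psi_j'(x_j)=\log\left(1+\frac{\eta\gamma y_j^2}{(x_j^2+y_j^2)^{3/2}}\right)-\frac12\log(1+\eta)\ge\frac{\lambda\eta}2-C\eta(|x_j|+\eta).$$
As $K\eta^2\le4$, the error terms sum to at most a constant. Thus, throughout $\mathcal I$, the derivative of $x_k$ with respect to $x_0$ is at least $c\exp(\lambda k\eta/2)$.

The image of $\mathcal I$ lies in $[-z,z]$, so $\mathcal I$ has length at most $Cz\exp(-\lambda k\eta/2)$. The density of $x_0$ is at most $\sqrt d$, which gives the claim. $\square$

**Lemma 3.2.** The expected number of rounds in Phase 1 is at most
$$\frac{d^2}{\mu^2}\left(L+2L(\gamma-1)^2+C\right).$$
With probability at least $1-2\eta$, its anchor satisfies $\langle v,\theta\rangle^2\ge0.4\mu$.

*Proof:* Let $S\le K$ be the number of updates performed. By (2) and Lemma 3.1 with $z=\sqrt2$,
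$$\eta E[S]=\eta\sum_{k<K}P(S>k)\le K\eta^2+\eta\sum_{k\ge0}\min\left\{1,\ C\exp\left(\frac{L-\lambda k\eta}2\right)\right\}\le\frac L\lambda+C.$$
Each update takes $2dn_1\le\eta d^2/b^2+2d$ rounds, and $2dK\le d^2\le d^2/\mu^2$. The first claim follows because
$$\frac{\gamma^2}\lambda=1+\frac{(\gamma-1)^2}\lambda\le1+2(\gamma-1)^2.$$

Now apply Lemma 3.1 with $k=K$ and $z=\sqrt2$. Except with probability $\eta+C\sqrt d\exp(-1.2L)\le2\eta$, the event $G$ holds and $\|w_S\|^2\ge2$. In that case,
$$\langle v,e\rangle^2=1-\frac{y_S^2}{\|w_S\|^2}\ge\frac{1-\eta}2\ge0.4.\tag{3}$$
$\square$

**Lemma 3.3.** Suppose Phase 2 starts with an arbitrary anchor $v$ when $H$ rounds remain. Its expected regret, up to abandonment or the horizon, is at most $Cd^2/\mu+Cd\sqrt H$. If $\langle v,\theta\rangle^2\ge0.4\mu$, the attempt is ever abandoned with probability at most $\eta$.

*Proof:* Let $A=\langle v,\theta\rangle^2$. Regard the sweep outputs as an infinite independent sequence, whether or not they are used. By (1), $\langle\bar X_l,v\rangle\sim N(A,1/(2ln_2))$. A deviation of $b/10$ in a specified direction therefore has probability at most $\exp(-ld/100)$.

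If $A\ge0.4\mu$, then $A\ge3b/10$. A union bound over $l$ proves the second claim.

For the first claim, suppose first that $A<b/10$. The test in epoch $l$ passes with probability at most $\exp(-ld/100)$, so the expected regret is at most
$$\mu dn_2\Big(2+\sum_{l\ge1}(l+2)\exp(-ld/100)\Big)\le Cd^2/\mu.$$

Suppose instead that $A\ge b/10$. The regret of one greedy round is the squared distance from $\theta$ to the line spanned by $\bar X_l$. Its expectation is at most
$$E\left\|\theta-\frac{\bar X_l}{\langle v,\theta\rangle}\right\|^2=\frac d{2ln_2A}\le\frac{5d}{ln_2b}.$$
Hence each epoch has expected regret at most $2dn_2\mu+5d^2/b\le Cd^2/\mu$. If epoch $l$ starts before the horizon, then $dn_2\,l(l-1)/2\le H$. So at most $1+b\sqrt{2H}/d$ epochs start, which proves the claim. $\square$

**Theorem 3.4.** For every $T$, the Anchor Algorithm satisfies
$$R_T\le\frac{d^2}\mu\left(L+2L(\gamma-1)^2\right)+Cd\sqrt T.\tag{4}$$
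If $b=\mu$, it also satisfies
$$R_T\le d\sqrt{T(L+C)}.\tag{5}$$

*Proof:* Let $T_0$ be the length of the first Phase 1, and let $\sigma=E\min\{T_0,T\}$. By Lemma 3.3 and Jensen's inequality, the first attempt has expected regret at most $\mu\sigma+Cd\sqrt{T-\sigma}+Cd^2/\mu$.

Given the past, each attempt is abandoned with probability at most $3\eta$. The expected number of further attempts is thus at most $6\eta$. Each has conditional expected regret at most $CLd^2/\mu+Cd\sqrt T$. Therefore
$$R_T\le\mu\sigma+Cd\sqrt{T-\sigma}+\frac{Cd^2}\mu+\frac{Cd\sqrt T}L.\tag{6}$$

If $\mu\le d/\sqrt T$, then (4) follows from $R_T\le\mu T$. Otherwise $d^2/\mu\le d\sqrt T$, and (4) follows from (6) and Lemma 3.2.

Now let $b=\mu$. If $\mu\le d\sqrt{L/T}$, then (5) again follows from $R_T\le\mu T$. Otherwise, the last two terms of (6) are at most $Cd\sqrt{T/L}$. For the first two, the Cauchy–Schwarz inequality and Lemma 3.2 give
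$$\mu\sigma+Cd\sqrt{T-\sigma}\le\sqrt T\sqrt{\mu^2\sigma+C^2d^2}\le d\sqrt{T(L+C')}.$$
Finally, $(\sqrt{L+C'}+C/\sqrt L)^2=L+O(1)$. $\square$

**Theorem 3.5.** There is an absolute constant $c_1\in(0,1)$ such that, for all $T$ and $\mu$,
$$r(d,T,\mu)\le\mu\left(1-c_1\min\left\{1,\ \frac{\exp(\mu^2T/d^2)}d\right\}\right).$$

*Proof:* Put $\tau=\mu^2T/d^2$ and $k=\lfloor(\min\{\tau,L\}-1)_+/\eta\rfloor$. Run Phase 1 with $b=\mu$ for at most $k$ updates, and recommend the normalized last iterate. Since $2dK\le d^2/\mu^2$, this uses at most $T$ rounds.

Apply Lemma 3.1 with $z=c\exp(k\eta/2)/\sqrt d$, where $c\le1/2$ is small enough to make its bound at most $1/4$. With probability at least $1/2$, the event $G$ holds and one of two things happens:

- The norm threshold is reached within $k$ updates. Then (3) applies.
- We have $\|w_k\|^2<2$ and $|x_k|>z$ at the last iterate.

In both cases the recommendation has squared correlation with $e$ at least $z^2/2\ge c'\exp(\min\{\tau,L\})/d$. $\square$

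### B. Generalization to Unknown Signal Strength

When $\mu$ is unknown, we estimate it first. As in the norm estimator of Zhang *et al.* [16], the confidence level depends on the scale being tested, which avoids a factor $\log T$.

**Theorem 3.6.** There is a policy, depending only on $d$ and $T$, such that for every $\theta$ with $0<\|\theta\|\le1$,
$$R_T\le\min\left\{\mu T,\ \frac{d^2}\mu\left(L+C\sqrt L\right)+Cd\sqrt T\right\}\le d\sqrt T\left(\sqrt L+C'\right).$$

*Proof:* The bound $\mu T$ always holds, and the second inequality follows from $\min\{x,y\}\le\sqrt{xy}$. If $T<d^2$, any policy suffices. Otherwise, let $J\ge0$ be the largest integer with $2^{-J}\ge d/\sqrt T$.

A *pass* plays each standard basis vector once and sums the rewards. Its output is $N(\mu,d)$. The policy has three stages.

1. For $j=0,\dots,J$, let $m_j$ be the average of $\lceil C_1(J-j+1)4^jd\rceil$ new passes. Stop at the first $j$ with $m_j\ge2^{-j}$, and set $m=m_j$. If there is no such $j$, play arbitrarily from then on.
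2. Average $\lceil d\sqrt L/m^2\rceil$ new passes, and clip the result to $[0.98m,1.02m]$. Call it $b$.
3. Run the Anchor Algorithm with input $b$.

By the Gaussian tail bound, we can choose the absolute constant $C_1$ so that
$$P\left(|m_j-\mu|>2^{-j}/50\right)\le2^{-(J-j+1)}.$$

If $\mu<2^{1-J}$, the regret is at most $\mu T\le4d\sqrt T$. Otherwise, choose $i\le J$ with $\mu/4<2^{-i}\le\mu/2$. Let $F$ be the event that $|m_j-\mu|\le2^{-j}/50$ at every level $j\le i$ that is run. Its complement contributes at most $\mu T2^{i-J}\le8d\sqrt T$ to the regret.

On $F$, stage 1 stops by level $i$, and $|m-\mu|\le m/50$. Its regret is at most
$$C\mu d^2\sum_{j\le i}(J-j+1)4^j\le Cd^2(J-i+1)2^i\le Cd^22^J\le Cd\sqrt T.$$
Condition on an outcome of stage 1 in $F$. Stage 2 costs at most $Cd^2\sqrt L/\mu$. Its clipping interval contains $\mu$, so $\gamma\in[0.9,1.1]$ and $E(b-\mu)^2\le m^2/\sqrt L$. Thus $E(\gamma-1)^2\le C/\sqrt L$. Averaging (4) over $b$ completes the proof. $\square$

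## IV. ANALYSIS, LOWER BOUNDS

Now let $d\ge2$ be arbitrary. Draw $\phi$ uniformly from the sphere of radius $\sqrt d$, and put
$$\theta=\sqrt{\mu/d}\,\phi,\qquad h=\mu^2/d^2.$$
Fix a policy. By conditioning on its random seed, we may take it to be deterministic when bounding expectations under this prior.

### A. Lower-bound Results

The argument introduces an observer who sees the rewards and also some coordinates of $\phi$. It has four parts.

- The observer is told each coordinate whose posterior second moment becomes large. The remaining directions are then poorly correlated with $\phi$.
- Revealing a coordinate lowers the Fisher information of the posterior by at least that second moment, up to a small error.
- A round raises this Fisher information only through the part of the action orthogonal to the revealed directions.
- The rise is proportional to the squared correlation of the action, which comes mostly from its other part. The two parts share a unit of length, and this fixes the growth rate.

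Formally, the observer keeps an orthonormal list of directions, initially empty. At any moment, let $k$ be the length of the list, $Q$ the projection onto its span, and $Q^\perp=I-Q$. Let $\mathcal G$ be the $\sigma$-field of everything the observer has seen. After each round it repeats the following operation for as long as possible.

> If the largest eigenvalue of $Q^\perp E[\phi\phi^\top\mid\mathcal G]Q^\perp$ exceeds $k+2$, choose a corresponding unit eigenvector $v$ measurably, append it to the list, and observe $\langle v,\phi\rangle$.

We call this operation a *reveal*. Since $\|\phi\|^2=d$, we always have $k\le d-2$. We may therefore regard each round as followed by $d$ slots, each either idle or containing a reveal. Whether a slot contains a reveal, and its direction, are determined by the information available before the slot.

A subscript $t$ denotes the state after round $t$ and its reveals. There are no reveals at time $0$, because $E[\phi\phi^\top]=I$. The policy does not see the reveals, and $a_{t+1}$ is $\mathcal G_t$-measurable. Define
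$$N_t=E\|Q_t\phi\|^2,\qquad\kappa_t=E[k_t],\qquad I_t=4h\sum_{s=0}^{t-1}E\left[\langle a_{s+1},\phi\rangle^2\,\|Q_s^\perp a_{s+1}\|^2\right].$$

**Lemma 4.1.** For every $t\ge0$,
$$E\langle Q_t^\perp a_{t+1},\phi\rangle^2\le\kappa_t+2,\qquad N_t\ge\kappa_t^2/2.$$

*Proof:* When the reveals stop, the largest eigenvalue above is at most $k_t+2$. Conditioning on $\mathcal G_t$ gives the first inequality.

A reveal made when the list has length $k$ increases $\|Q\phi\|^2$ by more than $k+2$ in conditional expectation. Summing over slots and applying Jensen's inequality,
$$N_t\ge E\sum_{k=0}^{k_t-1}(k+2)\ge\tfrac12E[k_t^2]\ge\tfrac12\kappa_t^2.$$
$\square$

**Lemma 4.2.** For every $t\ge0$, we have $N_t\le I_t+4\kappa_t$.

*Proof:* We first identify the posterior. Consider a moment when $s$ rewards have been observed. Given $\mathcal G$, the vector $\phi$ lies on the sphere
$$\mathcal S=\{z:\|z\|^2=d,\ Qz=Q\phi\}.$$
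Its density with respect to the uniform measure on $\mathcal S$ is proportional to
$$p(z)=\exp\left(-\frac12\sum_{j\le s}\Big(Y_j-\frac\mu d\langle a_j,z\rangle^2\Big)^2\right).$$
This follows by induction. A reward multiplies the density by its likelihood. A reveal conditions on a linear functional that is fixed given $\mathcal G$, and the uniform measure on a sphere conditions to the uniform measure on a slice.

The sphere $\mathcal S$ lies in an affine space of dimension $d-k\ge2$. Its radius $\rho=\|Q^\perp\phi\|$ is $\mathcal G$-measurable and satisfies $0<\rho^2\le d$ almost surely.

Let $\Pi$ be the projection onto the tangent space of $\mathcal S$ at $\phi$. This space is the orthogonal complement of $\phi$ and the listed directions. Define
$$M=\nabla\log p(\phi)=\frac{2\mu}d\sum_{j\le s}Z_j\langle a_j,\phi\rangle a_j.$$
We track the expected Fisher information $E\|\Pi M\|^2$, which starts at zero and is always nonnegative.

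*Effect of a round.* The noise $Z_{s+1}$ is independent of $(\phi,\mathcal G_s)$, and observing the reward does not change $\Pi$. Round $s+1$ therefore increases $E\|\Pi M\|^2$ by
$$4h\,E\left[\langle a_{s+1},\phi\rangle^2\|\Pi a_{s+1}\|^2\right]\le I_{s+1}-I_s.\tag{7}$$

*Effect of a reveal.* Let $v$ be its direction, let $x=\langle v,\phi\rangle$, and let $\Pi'$ be the new tangent projection. The vector $M$ does not change. The range of $\Pi'$ is contained in that of $\Pi$ and is orthogonal to $\Pi v$. Since $\|\Pi v\|\le1$,
$$\|\Pi M\|^2-\|\Pi'M\|^2\ge\langle\Pi v,M\rangle^2\ge2x\langle\Pi v,M\rangle-x^2.\tag{8}$$
At the point $\phi$, the function $z\mapsto\langle v,z\rangle^2/2$ on $\mathcal S$ has spherical gradient $x\Pi v$ and spherical Laplacian $1-(d-k)x^2/\rho^2$. Integrating by parts against the posterior density gives
$$E[x\langle\Pi v,M\rangle\mid\mathcal G]=\frac{d-k}{\rho^2}E[x^2\mid\mathcal G]-1\ge\left(1-\frac kd\right)E[x^2\mid\mathcal G]-1.$$
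By (8), the conditional expected decrease in $\|\Pi M\|^2$ is at least
$$\left(1-\frac{2k}d\right)E[x^2\mid\mathcal G]-2.\tag{9}$$

Let $x_1,\dots,x_{k_t}$ be the revealed values. Summing (7) over rounds and (9) over the slots containing reveals yields
$$0\le I_t-E\sum_{i=1}^{k_t}\left[\left(1-\frac{2(i-1)}d\right)x_i^2-2\right].$$
Since $\sum_ix_i^2=\|Q_t\phi\|^2\le d$, we conclude that
$$N_t\le I_t+2\kappa_t+\frac2dE\left[k_t\|Q_t\phi\|^2\right]\le I_t+4\kappa_t.$$
$\square$

**Theorem 4.3.** There is an absolute constant $C_0$ such that, when $\theta$ is uniform on the sphere of radius $\sqrt\mu$, every policy satisfies
$$E\langle a_{t+1},\theta\rangle^2\le C_0\,\frac\mu d\,\exp\left(\frac{\mu^2t}{d^2}\right)\qquad\text{for all }t\ge0.$$

*Proof:* Put $g_t=(1+I_t)^{1/4}\ge1$. Lemmas 4.1 and 4.2 give $\kappa_t^2\le2I_t+8\kappa_t$, so $\kappa_t\le8+\sqrt{2I_t}$. Consequently,
$$\kappa_t+2\le11g_t^2,\qquad\sqrt{N_t}\le\sqrt{I_t}+2\sqrt{\kappa_t}\le g_t^2+7g_t.$$

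Write $a=a_{t+1}$. Because $2\|Q_ta\|\,\|Q_t^\perp a\|\le\|a\|^2\le1$, each of the quantities $|\langle a,\phi\rangle|$ and $2|\langle a,\phi\rangle|\,\|Q_t^\perp a\|$ is at most
$$\|Q_t\phi\|+2|\langle Q_t^\perp a,\phi\rangle|.$$
By Minkowski's inequality and Lemma 4.1, the root mean square of this expression is at most $\sqrt{N_t}+2\sqrt{\kappa_t+2}\le g_t^2+14g_t$. Therefore
$$E\langle a_{t+1},\phi\rangle^2\le(g_t^2+14g_t)^2,\qquad I_{t+1}-I_t\le h(g_t^2+14g_t)^2.\tag{10}$$

Concavity of the fourth root now gives
$$g_{t+1}-g_t\le\frac{I_{t+1}-I_t}{4g_t^3}\le\frac h4\cdot\frac{(g_t+14)^2}{g_t}\le\frac h4(g_t+224).$$
Since $g_0=1$, it follows that $g_t+224\le225\exp(ht/4)$. The first inequality in (10) then proves the theorem with $C_0=225^4$. $\square$

**Corollary 4.4.** For all $T$ and $\mu$,
$$R(d,T,\mu)\ge\min\left\{\mu T,\ \frac{d^2L}\mu\right\}-\frac{Cd^2}\mu.$$

*Proof:* Count only the first $T'=\min\{T,\lfloor L/h\rfloor\}$ rounds. By Theorem 4.3, their expected total reward under the uniform prior is at most
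$$\frac{C_0\mu}d\cdot\frac{\exp(hT')}h\le\frac{C_0d^2}\mu.$$
Subtract this from $\mu T'\ge\min\{\mu T,d^2L/\mu\}-\mu$. $\square$

We also need the familiar $d\sqrt T$ lower bound, for all values of the parameters. The proof is a standard Assouad argument; see [16] for the linear analogue.

**Lemma 4.5.** For all $T$ and $\mu$, we have $R(d,T,\mu)\ge c\min\{\mu T,d\sqrt T\}$.

*Proof:* Let $D=d-1$ and $\epsilon^2=\min\{1/4,\ D/(20\mu\sqrt T)\}$. Number the coordinates from $0$ to $D$. For $s\in\{\pm1\}^D$, define
$$e_s=\left(\sqrt{1-\epsilon^2},\ \epsilon s/\sqrt D\right),\qquad\theta_s=\sqrt\mu\,e_s.$$
Rewards are even in the action, so we may assume that each action has a nonnegative zeroth coordinate. For such an action, $\|a+e_s\|^2\ge3/4\ge\frac3{16}\|a-e_s\|^2$. Hence
$$1-\langle a,e_s\rangle^2\ge\tfrac12\min_\pm\|a\pm e_s\|^2\ge\tfrac1{11}\|a-e_s\|^2.\tag{11}$$

We may assume $R_T(\pi,\theta_s)\le\mu\epsilon^2T$ for every $s$, as otherwise the claim holds. Then (11) implies
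$$\sum_{t=1}^T\sum_{i=1}^DE_s[a_{t,i}^2]\le24\epsilon^2T.$$
Flipping $s_i$ changes the mean reward of $a$ by at most $4\mu\epsilon|a_i|/\sqrt D$. By the chain rule, the K-L divergence between the two laws of the history, averaged over $i$, is at most $192\mu^2\epsilon^4T/D^2<1/2$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/2$.

Thus, for uniform $s$ and $i$, we have $s_ia_{t,i}\le0$ with probability at least $1/4$. It follows that $E\|a_t-e_s\|^2\ge\epsilon^2/4$. By (11), the average regret is at least $\mu\epsilon^2T/44$. $\square$

### B. Minimax Rates

**Corollary 4.6.** For all $d\ge2$, $T\ge1$ and $\mu\in(0,1]$,
$$1-\frac{r(d,T,\mu)}\mu\asymp\min\left\{1,\ \frac{\exp(\mu^2T/d^2)}d\right\},\tag{12}$$
$$R(d,T,\mu)\asymp\min\left\{\mu T,\ \frac{d^2\log d}\mu+d\sqrt T\right\}.\tag{13}$$
In particular, $R^*(d,T)\asymp\min\{T,d\sqrt{T\log d}\}$. If $T\ge d^2\log d$, then
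$$\frac{R^*(d,T)^2}{d^2T}=\log d+O(1),\qquad\frac{T\,r^*(d,T)^2}{d^2}=\log d-\log\log d+O(1).\tag{14}$$

*Proof:* Statement (12) combines Theorems 3.5 and 4.3. For the rest, write $\tau=\mu^2T/d^2$.

The upper bound in (13) follows from (4) with $b=\mu$. For the lower bound, Corollary 4.4 and Lemma 4.5 show that $\mu R(d,T,\mu)/d^2$ is at least both
$$\min\{\tau,L\}-C\qquad\text{and}\qquad c\min\{\tau,\sqrt\tau\}.$$
If $\min\{\tau,L\}\ge2C$, the first is at least $\frac12\min\{\tau,L\}$. Otherwise the second is at least $c'\min\{\tau,L\}$. So their maximum is at least a constant times
$$\min\{\tau,L\}+\min\{\tau,\sqrt\tau\}\ge\min\{\tau,L+\sqrt\tau\}.$$
This proves (13). Maximizing over $\mu$ gives the order of $R^*$.

For $R^*$ in (14), the upper bound is (5). For the lower bound, take $\mu=d\sqrt{L/T}\le1$ in Corollary 4.4. This gives $R^*\ge d\sqrt T(\sqrt L-C/\sqrt L)$, and hence $(R^*)^2\ge d^2T(L-2C)$.

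The lower bound for $r^*$ is trivial when $L\le C_0$. Otherwise choose $\mu\le1$ so that $\tau=L-\log L$. Theorem 4.3 gives $r^*\ge\mu(1-C_0/L)$, and hence $T(r^*)^2/d^2\ge L-\log L-2C_0$.

It remains to bound $W=T\,r(d,T,\mu)^2/d^2$ from above, for every $\mu$. We use Theorem 3.5 in the first three cases.

- If $\tau\le L/2$, then $W\le L/2$.
- If $L/2\le\tau\le L$, put $x=L-\tau$. Then $W\le L-x-(c_1L/2)\exp(-x)\le L-\log(c_1L/2)$.
- If $L\le\tau\le(1+c_1)L$, then $W\le(1+c_1)(1-c_1)^2L\le(1-c_1)L$.
- If $\tau\ge(1+c_1)L$, run the Anchor Algorithm and recommend a uniformly random past action. By (4), $W\le(L/\sqrt\tau+C)^2\le(\sqrt{L/(1+c_1)}+C)^2$.

In each case, $W\le L-\log L+O(1)$. $\square$

**Remark 4.7.** The proof of Theorem 4.3 uses the quadratic link only through the size of its derivative in (7). The theorem therefore also holds for rewards $f(\langle a,\theta\rangle)+Z$, whenever $f$ is continuously differentiable and $|f'(y)|\le2|y|$.

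## V. CONCLUSIONS

We have closed the gap between the upper and lower bounds of Lattimore and Hao for bandit phase retrieval. The factor $\sqrt{\log T}$ in their upper bound can be removed, while the factor $\sqrt{\log d}$ is necessary. As $d\to\infty$ with $T\ge d^2\log d$, the minimax regret is $(1+o(1))\,d\sqrt{T\log d}$. The leading constant is attained without knowing the horizon when $\|\theta\|$ is known, and without knowing $\|\theta\|$ when the horizon is known.

The leading term comes entirely from the initial search, during which no policy can increase its squared correlation at an exponential rate above $\|\theta\|^4/d^2$. We have not optimized the absolute constants, which are large. It remains open whether the $O(1)$ terms in (14) converge, and whether the same second-order accuracy is possible with unknown $\|\theta\|$. Sharp constants for bilinear and higher-rank rewards are a further natural question.
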